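\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.85cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Cst}{\mathsf{C}}
\newcommand{\Ricc}{\mathrm{Ricc}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oV}{\overline{V}}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel Ensemble Kalman--Bucy Filters:\\[3pt] A Short Proof of the Mean Square Error Bound}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
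\end{center}

\begin{abstract}
We give a short proof of the mean square error (MSE) bound of Chada, Jasra and Yu for the ideal multilevel ensemble Kalman--Bucy filter. An ideal particle is an integral of a deterministic kernel, and this kernel is computed by a one-step method for a single ordinary differential equation. The first-order convergence of that method and the It\^o isometry give the theorem. The argument needs none of the stability, boundedness or rank hypotheses of the original proof. It also improves the variance at level $l$ from the order of the time step to the order of its square, so that the ideal estimator attains an MSE of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-2})$.
\end{abstract}

\noindent\textbf{Keywords}: Filtering, Multilevel Monte Carlo, Kalman--Bucy filter, One-step methods.

\section{Introduction}\label{sec:intro}

In filtering, one wants the conditional law of a hidden signal given noisy observations of it \cite{BC09}. For a linear Gaussian model in continuous time this law is Gaussian, and the Kalman--Bucy filter \cite{KB61} gives its mean and covariance. The ensemble Kalman filter \cite{GE94} and its continuous-time form, the ensemble Kalman--Bucy filter (EnKBF), estimate these moments from a cloud of particles. The large-ensemble behaviour of the EnKBF is studied in \cite{BD20,DT18}, and its derivation as a limit of discrete-time filters in \cite{LS19}.

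A simulation of the EnKBF has both a sampling error and a time discretization error. Multilevel Monte Carlo (MLMC) \cite{MBG08,hein} balances the two by using many samples on coarse grids and few on fine ones. It was brought to the ensemble Kalman filter in \cite{HLT16}, and to the EnKBF by Chada, Jasra and Yu \cite{CJY}. Their main result, \cite[Theorem 3.1]{CJY}, bounds the mean square error (MSE) of an \emph{ideal} multilevel estimator, in which sample covariances are replaced by their large-ensemble limits. Later work treats normalizing constants \cite{RCJ}, unbiased estimation \cite{ACJ} and localization \cite{Ch25}.

The proof in \cite[Appendices C and D]{CJY} uses one Gronwall argument for the Riccati equation and a second for the mean square error of a particle, the latter through eight separate error terms. It assumes a stable signal, two rank conditions, and a bound on the discretized Riccati equation that is uniform in time and level and is left unverified. We know of no other proof of the theorem.

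Our aim here is to reduce the theorem to a deterministic fact. We append the fundamental matrix of the filter to the Riccati equation. The exact and the discretized particle are then integrals, against the same process, of kernels built from the exact and the numerical solution of this one differential equation. So it is enough to compare the kernels.

The tools are classical. Lemma \ref{lem:ode} is the usual convergence theorem for one-step methods \cite[Section II.3]{HNW}, which we reprove in a few lines. Variation of constants and the It\^o isometry are standard for linear equations. First-order strong convergence is well known for additive noise \cite{KP92} (see \cite{Rob12} for a direct treatment of the linear case) and for discretized filters \cite{Pic84}. The variance decomposition and the choice of sample sizes are those of Giles \cite{MBG08}, who also showed that strong order one removes the logarithm from the cost \cite{MBG08b}. What we add is the reduction just described.

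\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem 3.1]{CJY} from one deterministic lemma, one isometry estimate and one conditional variance identity. No recursion or Gronwall inequality is needed for the error of a random quantity, and no result of \cite{CJY} is used.
\item We remove the three additional hypotheses listed above.
\item We obtain level variances of second order in the time step. This lowers the cost bound for the ideal estimator from $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$ to $\mathcal{O}(\epsilon^{-2})$. An example shows that the new MSE bound is sharp.
\end{itemize}

\subsection{Outline}
Section \ref{sec:model} defines the model and the estimator, and Section \ref{sec:theory} states the theorem. Section \ref{sec:example} contains the example and Section \ref{sec:conc} concludes. The complete proof is in Appendices \ref{app:strong} and \ref{app:ml}.

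\section{Model and Method}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\xi\|=\E[|\xi|^2]^{1/2}$ for a random vector $\xi$. The identity map of $\R^{d_x}$ is denoted by $e$.

\subsection{Kalman--Bucy Filters}

The signal $X_t\in\R^{d_x}$ and the observation $Y_t\in\R^{d_y}$ satisfy
\begin{equation}\label{eq:model}
dX_t=AX_t\,dt+R_1^{1/2}dW_t,\qquad dY_t=CX_t\,dt+R_2^{1/2}dV_t,\qquad Y_0=0.
\end{equation}
The standard Brownian motions $W,V$ and the initial state $X_0\sim\mathcal{N}_{d_x}(\cM_0,\cP_0)$ are independent. The matrices $R_1^{1/2},R_2^{1/2}$ are symmetric and invertible, and $A,C$ are arbitrary. Let $\sF_t=\sigma(Y_s:s\le t)$ and put
\[
S=C^\top R_2^{-1}C,\qquad F(Q)=A-QS,\qquad \Ricc(Q)=AQ+QA^\top-QSQ+R_1.
\]
The filter $\eta_t=\mathrm{Law}(X_t|\sF_t)$ is Gaussian. Its mean $\cM_t=\eta_t(e)$ and its deterministic covariance $\cP_t$ solve, for all $t\ge0$, the Kalman--Bucy equations \cite{BC09,KB61}
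\begin{equation}\label{eq:kb}
d\cM_t=F(\cP_t)\cM_t\,dt+\cP_tC^\top R_2^{-1}dY_t,\qquad \partial_t\cP_t=\Ricc(\cP_t).
\end{equation}

Let $(\oX_0,\oW,\oV)$ be a copy of $(X_0,W,V)$, independent of $(X_0,W,V)$. We collect everything that drives a particle in one $\R^{2d_x}$-valued process,
\begin{equation}\label{eq:Z}
Z_t=\begin{pmatrix}R_1^{1/2}\oW_t\\[2pt] C^\top R_2^{-1}\big(Y_t-R_2^{1/2}\oV_t\big)\end{pmatrix}.
\end{equation}
With $[\,I\ \ Q\,]$ denoting a $d_x\times 2d_x$ block matrix, the Kalman--Bucy diffusion is the solution, started at $\oX_0$, of the linear equation
\begin{equation}\label{eq:diff}
d\oX_t=F(\cP_t)\oX_t\,dt+[\,I\ \ \cP_t\,]\,dZ_t.
\end{equation}

\subsection{Ideal Ensemble Kalman--Bucy Filter}

The EnKBF runs copies of \eqref{eq:diff} with their sample covariance in place of $\cP_t$. Its ideal, or i.i.d., discretization uses a deterministic covariance recursion instead. Fix a time $t\ge 0$ and a level $l\in\mathbb{N}_0$, and set
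\[
\Delta_l=2^{-l},\qquad n=\lceil t/\Delta_l\rceil,\qquad t_k=\min(k\Delta_l,t),\qquad h_k=t_{k+1}-t_k.
\]
Starting from $P_0=\cP_0$ and $\zeta_0=\oX_0$, define for $0\le k<n$
\begin{align}
P_{k+1}&=P_k+h_k\Ricc(P_k)+h_k^2\,F(P_k)P_kF(P_k)^\top,\label{eq:P}\\
\zeta_{k+1}&=\big(I+h_kF(P_k)\big)\zeta_k+[\,I\ \ P_k\,]\,(Z_{t_{k+1}}-Z_{t_k}).\label{eq:zeta}
\end{align}
The level-$l$ particle at time $t$ is $\zeta^l_t:=\zeta_n$. When $t$ is a multiple of $\Delta_l$, these are the recursions (2.10) and (2.8) of \cite{CJY}. At other times we have shortened the last step, so that the particle is defined for every real $t\geq 0$.

\subsection{Multilevel EnKBF}

Put $D^0=\zeta_t^0$ and $D^l=\zeta^l_t-\zeta^{l-1}_t$ for $l\ge1$, both particles being driven by the same $\oX_0$ and $Z$. Given $L\in\mathbb{N}_0$ and $N_0,\dots,N_L\in\mathbb{N}$, take an independent copy of $(\oX_0,\oW,\oV)$ for each pair $(i,l)$ with $1\le i\le N_l$ and $0\le l\le L$, all independent of $(X,Y)$. Let $D^{i,l}$ be $D^l$ computed from that copy and from the common observation path $Y$. The ideal multilevel estimator \cite[(3.3)]{CJY} is
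\begin{equation}\label{eq:est}
\hat\eta^{ML}_t(e)=\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}D^{i,l}.
\end{equation}
Expectations are taken over both the data and the simulation.

\section{Main Result}\label{sec:theory}

\begin{theorem}\label{theo:main}
For every $T>0$ there is a constant $\Cst<\infty$, depending only on $T$ and the model, such that for all $t\in[0,T]$, $L\in\mathbb{N}_0$ and $N_0,\dots,N_L\in\mathbb{N}$,
\begin{equation}\label{eq:main}
\E\Big[\big|[\hat\eta^{ML}_t-\eta_t](e)\big|^2\Big]\le\Cst\Big(\sum_{l=0}^L\frac{\Delta_l^2}{N_l}+\Delta_L^2\Big).
\end{equation}
\end{theorem}

Since $\Delta_l^2\le\Delta_l$, the right side of \eqref{eq:main} is at most
\[
\Cst\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\sum_{l=1}^L\sum_{q=1,\,q\ne l}^L\frac{\Delta_l\Delta_q}{N_lN_q}+\Delta_L^2\Big),
\]
which is the bound of \cite[Theorem 3.1]{CJY}.

For $\epsilon\in(0,1)$, choose $L=\lceil\log_2(1/\epsilon)\rceil$ and $N_l=\lceil\epsilon^{-2}\Delta_l^{3/2}\rceil$. Then \eqref{eq:main} is $\mathcal{O}(\epsilon^2)$. The cost, measured as in \cite{CJY}, is
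\[
\sum_{l=0}^LN_l\Delta_l^{-1}\le\epsilon^{-2}\sum_{l=0}^L\Delta_l^{1/2}+2^{L+1}=\mathcal{O}(\epsilon^{-2}).
\]

\begin{remark}
The strong error bound of Proposition \ref{prop:strong} below is stated, at grid times and under the additional hypotheses, as \cite[Lemma C.2]{CJY}. The last step of the proof given there needs a further argument. Gronwall's lemma is applied to an inequality whose integrand compares $\oX_s$ with the particle at the grid point preceding $s$. Because of the Brownian increment between those two times, the integral is at least of order $\Delta_l$, so that inequality alone cannot give $\Delta_l^2$. The issue does not arise in our proof, where only the kernels are frozen between grid points, and the exact kernel is Lipschitz in time.
\end{remark}

\section{An Example}\label{sec:example}

Neither exponent in \eqref{eq:main} can be improved in general. Take $d_x=d_y=1$, $A=-1$, $C=0$, $R_1=R_2=\cM_0=\cP_0=1$ and $t=1$. Then $\cM_1=\exp(-1)$, the particles are independent of the data, and $\zeta^l_1$ is $a_l\oX_0$ plus a centred function of $\oW$, where
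\[
a_l=(1-\Delta_l)^{1/\Delta_l}=\exp(-1)\big(1-\tfrac12\Delta_l+\mathcal{O}(\Delta_l^2)\big).
\]
The sequence $(a_l)$ is strictly increasing. Hence there is $c>0$ such that the squared bias $(\exp(-1)-a_L)^2$ is at least $c\Delta_L^2$, and $\mathrm{Var}(D^l)\ge(a_l-a_{l-1})^2\ge c\Delta_l^2$ for $l\ge1$. Also $D^0=\oW_1$ has variance $1$. By the identity \eqref{eq:mse} below, the MSE is bounded below by a positive multiple of the right side of \eqref{eq:main}.

\section{Conclusion}\label{sec:conc}

The MSE bound for the ideal multilevel EnKBF follows from the convergence of a one-step method for an ordinary differential equation. Two limitations of \cite{CJY} remain. The constant depends on $T$, and the theorem concerns the ideal estimator. For the interacting estimator the kernels depend on random sample covariances, and our argument does not apply to it.

\appendix

\section{Results for the Discretized Kalman--Bucy Diffusion}\label{app:strong}

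Fix $T>0$. In the appendices $\Cst$ is a finite constant that depends only on $T$ and the model, and may change between occurrences.

\begin{lemma}\label{lem:ode}
Let $f:\R^d\times\R\to\R^d$ be a polynomial map and let $z:[0,T]\to\R^d$ solve $\dot z=f(z,0)$. There is $\kappa<\infty$ with the following property. If $0=t_0<\dots<t_n\le T$ has steps $h_k=t_{k+1}-t_k\le h\le1/\kappa$, and
\[
z_0=z(0),\qquad z_{k+1}=z_k+h_kf(z_k,h_k),
\]
then $|z_k-z(t_k)|\le\kappa h$ for all $k\le n$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $f$ on $\{|x|\le1+\sup|z|\}\times[0,1]$. Put $b=1+\sup|\dot z|$, $\kappa=b\exp(\Lambda T)$ and $\delta_k=|z_k-z(t_k)|$. Note that $h\le 1$. If $\delta_k\le1$, then
\[
\delta_{k+1}\le\delta_k+\int_{t_k}^{t_{k+1}}|f(z_k,h_k)-f(z(s),0)|\,ds\le\delta_k+\Lambda h_k(\delta_k+bh).
\]
Starting from $\delta_0=0$, induction gives $\delta_k+bh\le bh\exp(\Lambda t_k)\le\kappa h\le1$ for every $k$.
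\end{proof}

\begin{proposition}\label{prop:strong}
For all $t\in[0,T]$ and $l\in\mathbb{N}_0$,
\[
\E[\oX_t|\sF_t]=\cM_t,\qquad \|\oX_t\|\le\Cst,\qquad \|\zeta^l_t-\oX_t\|\le\Cst\Delta_l.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:model} and \eqref{eq:Z}, $dZ_s=\binom{0}{SX_s}ds+\Sigma\,dB_s$, where $\Sigma$ is a constant matrix and $B=(\oW,\oV,V)$ is a standard Brownian motion. The Ornstein--Uhlenbeck process $X$ satisfies $\sup_{s\le T}\|X_s\|<\infty$. So Minkowski's inequality and the It\^o isometry give, for any bounded measurable \emph{deterministic} matrix function $g$,
\begin{equation}\label{eq:iso}
\Big\|\int_0^tg_s\,dZ_s\Big\|\le\Cst\sup_{0<s\le t}|g_s|.
\end{equation}

\emph{The exact kernel.} Let $\cG$ solve $\partial_s\cG_s=F(\cP_s)\cG_s$ with $\cG_0=I$. As a fundamental matrix, $\cG_s$ is invertible. The product rule and \eqref{eq:diff} give $d(\cG_s^{-1}\oX_s)=\cG_s^{-1}[\,I\ \ \cP_s\,]\,dZ_s$, that is,
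\begin{equation}\label{eq:exact}
\oX_t=\cG_t\oX_0+\int_0^tK_s\,dZ_s,\qquad K_s=\cG_t\,\cG_s^{-1}[\,I\ \ \cP_s\,].
\end{equation}
With \eqref{eq:iso}, this shows $\|\oX_t\|\le\Cst$. Conditioning \eqref{eq:exact} on $\sF_t$ replaces $\oX_0$ by $\cM_0$ and removes the integrals in $\oW$ and $\oV$. What remains is
\[
\cG_t\cM_0+\int_0^t\cG_t\,\cG_s^{-1}\cP_sC^\top R_2^{-1}dY_s,
\]
which equals $\cM_t$ by the same product rule applied to \eqref{eq:kb}.

\emph{The discrete kernel.} Put $G_0=I$ and $G_{k+1}=(I+h_kF(P_k))G_k$. Then $z_k=(P_k,G_k)$ and $z(s)=(\cP_s,\cG_s)$ are as in Lemma \ref{lem:ode}, for the polynomial map
\[
f\big((Q,G),h\big)=\big(\Ricc(Q)+hF(Q)QF(Q)^\top,\ F(Q)G\big).
\]
Since $z$ is Lipschitz on $[0,T]$, the lemma shows that for $\Delta_l\le1/\kappa$ and $s\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:close}
|G_n-\cG_t|+|G_{k+1}-\cG_s|+|P_k-\cP_s|\le\Cst\Delta_l.
\end{equation}
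The map $(G,H,Q)\mapsto GH^{-1}[\,I\ \ Q\,]$ is smooth where $H$ is invertible. It is therefore defined and Lipschitz on a neighbourhood of the compact set $\{(\cG_u,\cG_s,\cP_s):u,s\in[0,T]\}$. By \eqref{eq:close} there is $l_0$, independent of $t$, such that for $l\ge l_0$ every $G_k$ is invertible and the step function
\[
K^l_s=G_nG_{k+1}^{-1}[\,I\ \ P_k\,],\qquad s\in(t_k,t_{k+1}],
\]
satisfies $|K^l_s-K_s|\le\Cst\Delta_l$ on $(0,t]$.

\emph{Comparison.} For $l\ge l_0$, multiply \eqref{eq:zeta} by $G_{k+1}^{-1}$ to get
\[
G_{k+1}^{-1}\zeta_{k+1}-G_k^{-1}\zeta_k=G_{k+1}^{-1}[\,I\ \ P_k\,](Z_{t_{k+1}}-Z_{t_k}).
\]
Sum over $k$, multiply by $G_n$ and subtract \eqref{eq:exact}:
\[
\zeta^l_t-\oX_t=(G_n-\cG_t)\oX_0+\int_0^t(K^l_s-K_s)\,dZ_s.
\]
By \eqref{eq:close} and \eqref{eq:iso}, the right side has norm at most $\Cst\Delta_l$.

For the finitely many levels $l<l_0$, the recursion \eqref{eq:zeta} has at most $\lceil2^{l_0}T\rceil$ steps, and its coefficients are deterministic and bounded uniformly in $t\le T$. Hence $\|\zeta^l_t-\oX_t\|\le\Cst\le2^{l_0}\Cst\Delta_l$.
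\end{proof}

\section{Results for the i.i.d.~Multilevel Estimator}\label{app:ml}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Given $\sF_t$, the variables $D^{i,l}$ are independent, and $D^{i,l}$ has the conditional law of $D^l$. The conditional mean of \eqref{eq:est} thus telescopes to $\E[\zeta^L_t|\sF_t]$, and the conditional variances add. Since $\eta_t(e)=\cM_t=\E[\oX_t|\sF_t]$,
\begin{equation}\label{eq:mse}
\big\|[\hat\eta_t^{ML}-\eta_t](e)\big\|^2=\big\|\E[\zeta^L_t-\oX_t|\sF_t]\big\|^2+\sum_{l=0}^L\frac{\big\|D^l-\E[D^l|\sF_t]\big\|^2}{N_l}.
\end{equation}
Conditional expectation is an orthogonal projection, so the right side is at most
\[
\|\zeta^L_t-\oX_t\|^2+\sum_{l=0}^L\frac{\|D^l\|^2}{N_l}.
\]
Proposition \ref{prop:strong} bounds the first term by $\Cst\Delta_L^2$. It also gives $\|D^0\|\le\Cst=\Cst\Delta_0$ and, for $l\ge1$,
\[
\|D^l\|\le\|\zeta^l_t-\oX_t\|+\|\zeta^{l-1}_t-\oX_t\|\le\Cst\Delta_l.
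\]
This proves \eqref{eq:main}.
\end{proof}

\end{document}
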